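\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}
\newtheorem{Theor}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HD}{H\!D}
\newcommand{\cqfd}{\hfill $\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{On Halfspace Depth on the Simplex: a Counterexample, and a Short Proof for Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paindaveine and Van Bever (2017) state a formula for the maximal halfspace depth of a normalized vector of i.i.d.\ positive variables with a non-increasing density. We show that the formula is false in this generality. We then give a short and elementary proof of it for all symmetric Dirichlet distributions, including those they left open.
\end{abstract}

\begin{keyword}
Dirichlet distribution \sep Gr\"unbaum's inequality \sep Halfspace depth \sep Integration by parts \sep Unimodality
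\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{SecIntro}

The halfspace depth of~$\theta\in\R^k$ under the distribution~$P^X$ of a random vector~$X$ is the least mass that a closed halfspace through~$\theta$ can carry, $\HD(\theta,P^X)=\inf_{u\neq 0}P[u'(X-\theta)\geq 0]$ \citep{Tuk1975}. Let~$P_{k,F}$ be the distribution of $X=(V_1,\ldots,V_k)'/\sum_{\ell=1}^k V_\ell$, where the~$V_\ell$'s are independent and positive, with distribution function~$F$. Write~$\mathcal{F}$ for the class of those~$F$ that have a non-increasing density on~$(0,\infty)$, and~$1_k$ for the $k$-vector of ones. \citet{PVB17} show that~$k^{-1}1_k$ is a deepest point of~$P_{k,F}$. Their main result (Theorem~2 there) asserts that
\begin{equation}
\label{claim}
\HD(k^{-1}1_k,P_{k,F})=h_{k,F}:=P[X_1\geq 1/k]
\end{equation}
for all~$k\geq 2$ and all~$F\in\mathcal{F}$. The example they work with is the Gamma distribution function~$F_\alpha$ with shape~$\alpha$, which yields the symmetric Dirichlet distribution and belongs to~$\mathcal{F}$ when~$\alpha\leq 1$. They leave the case~$\alpha>1$ open.

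This theorem cannot be proved at full strength, because \emph{it is false as stated}: we give a counterexample in every dimension~$k\geq 8$. The original proof applies an inequality of \citet{EatOls72} to a convex combination of the~$V_\ell$'s, on the grounds that this combination again has a non-increasing density. That need not be so, even for~$F=F_\alpha$: an average of~$n$ such variables is Gamma with shape~$n\alpha$, and its density increases near zero as soon as~$n\alpha>1$.

What we prove instead is that~(\ref{claim}) holds at~$F_\alpha$ for all~$\alpha>0$ and all~$k$, and that it holds on the whole of~$\mathcal{F}$ for~$k\leq 3$. The first result answers the open question. It also secures the value for~$\alpha=1/2$, which appears as the maximal shape depth in \citet{PVB19}. Its proof comes down to finding the sign of one derivative, by one integration by parts. It uses no majorization, stochastic ordering or unimodality.

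For~$\alpha=1$, the result follows from the inequality of \citet{Gru1960}; we know of no earlier complete proof for general~$\alpha$ and~$k$. The closest method is that of \citet{SzeBak2003} and \citet{Rooetal2015}, who combine first-order conditions with a unimodality theorem to show that extremal nonnegative combinations of Gamma variables have at most two distinct nonzero weights; see \citet{Hal2024} for tail comparisons with signed weights. We borrow the strategy of reducing to two values, but do so with an explicit descent direction. This direction was suggested by Fourier inversion along a steepest descent contour, a device that \citet{Tan2024} used for sections of the simplex and that is not needed below.

Section~\ref{SecDef} rewrites the depth as a minimum over weight vectors. Section~\ref{SecMain} contains a first counterexample and the two positive results. Section~\ref{SecNum} brings the counterexample down to dimension eight and lists what remains open.

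\section{Preliminaries}
\label{SecDef}

Let~$V=(V_1,\ldots,V_k)'$, $k\geq 2$, have independent, positive and absolutely continuous components. Put $R=\sum_\ell V_\ell$, $X=V/R$ and $\mu=\E[X]$. With $a=u-(u'\mu)1_k$, we have $u'(X-\mu)=a'V/R$ and~$a'\mu=0$. Hence, as in \citet{PVB17},
\begin{equation}
\label{red}
\HD(\mu,P^X)=\inf_{a\in\mathcal{H}}p(a),
\end{equation}
where $p(a)=P[a'V\geq 0]$ and $\mathcal{H}=\{a\in\R^k\setminus\{0\}:a'\mu=0\}$. Each~$a\in\mathcal{H}$ has entries of both signs. Since $P[a'V=0]=0$, the function~$p$ is continuous on~$\mathcal{H}$ and satisfies
\begin{equation}
\label{sym}
p(-a)=1-p(a).
\end{equation}
Moreover, $p(ca)=p(a)$ for~$c>0$, so that the infimum in~(\ref{red}) is attained.

If all~$V_\ell$'s have distribution function~$F$, then $\mu=k^{-1}1_k$, and the event~$\{X_1\geq 1/k\}$ says that~$V_1$ is at least the average of the other~$V_\ell$'s. If the density of~$F$ is bounded by~$M$, then $F(x)\leq Mx$ for~$x\geq 0$, which gives
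\begin{equation}
\label{lower}
h_{k,F}=1-\E\Big[F\Big(\frac{V_2+\ldots+V_k}{k-1}\Big)\Big]\geq 1-M\,\E[V_1].
\end{equation}

If instead~$V_\ell$ has the Gamma density $f_\ell(x)=x^{\alpha_\ell-1}e^{-x}/\Gamma(\alpha_\ell)$, then~$X$ is Dirichlet$(\alpha_1,\ldots,\alpha_k)$ and $\mu_\ell=\alpha_\ell/\alpha_0$, where $\alpha_0=\sum_\ell\alpha_\ell=\E[R]$. We need two classical facts about this case. First, $R$ and~$X$ are independent, as their joint density factorizes. Second, since $(x-\alpha_\ell)f_\ell(x)$ is the derivative of~$-xf_\ell(x)$, integrating by parts in~$V_\ell$ yields
\begin{equation}
\label{ibp}
\E[(V_\ell-\alpha_\ell)\,g(a'V)]=a_\ell\,\E[V_\ell\,\dot g(a'V)]
\end{equation}
for any~$a\neq 0$ and any bounded Lipschitz function~$g$ with almost everywhere derivative~$\dot g$. This is Stein's identity for the Gamma distribution; see, e.g., \citet{DiaZab1991}.

\section{Main results}
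\label{SecMain}

We first show that the two sides of~(\ref{claim}) can be far apart.

\begin{Theor}
\label{ThCounter}
For any~$\delta\in(0,1/4)$, there exists~$F\in\mathcal{F}$ such that, for all large~$k$, $\HD(k^{-1}1_k,P_{k,F})<\delta$ whereas $h_{k,F}\geq \frac12-\delta$.
\end{Theor}

{\sc Proof of Theorem~\ref{ThCounter}}.
Fix an integer $m>1/(6\delta^3)$ and put $\varepsilon=\delta/(2m)$. Let~$F$ be the mixture of the uniform distributions on~$(0,1)$ and on~$(0,1+2\delta/\varepsilon)$, with weights~$1-\varepsilon$ and~$\varepsilon$. Its density is non-increasing and bounded by one, and its mean is~$\frac12+\delta$. Thus~$F\in\mathcal{F}$, and~(\ref{lower}) gives $h_{k,F}\geq\frac12-\delta$. By~(\ref{red}) and the law of large numbers,
\begin{align*}
\HD(k^{-1}1_k,P_{k,F})
&\leq
P\bigg[\frac1m\sum_{\ell=1}^m V_\ell\geq\frac{1}{k-m}\sum_{\ell=m+1}^k V_\ell\bigg]
\\
&\to
P\bigg[\frac1m\sum_{\ell=1}^m V_\ell\geq\frac12+\delta\bigg]
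\qquad\text{as }k\to\infty.
\end{align*}
Outside an event of probability at most~$m\varepsilon$, all of~$V_1,\ldots,V_m$ are drawn from the uniform distribution on~$(0,1)$. By Chebyshev's inequality, the limit is therefore at most $m\varepsilon+1/(12m\delta^2)<\delta$.
\cqfd

We turn to Dirichlet distributions. Unequal parameters cause no extra work, so we allow them.

\begin{Theor}
\label{ThDir}
Let~$X$ be Dirichlet$(\alpha_1,\ldots,\alpha_k)$, with $\alpha_1,\ldots,\alpha_k>0$, and let~$\mu$ be its mean. Then
$$
\HD(\mu,P^X)=\min_{1\leq\ell\leq k}P[X_\ell\geq\mu_\ell].
$$
In particular, (\ref{claim}) holds at~$F=F_\alpha$ for all~$\alpha>0$ and all~$k\geq 2$.
\end{Theor}

Everything rests on the next lemma, in which the~$V_\ell$'s have the Gamma densities~$f_\ell$.

\begin{Lem}
\label{descent}
Let~$y<x$ be two entries of~$a\in\mathcal{H}$, with~$xy>0$ and with no entry of~$a$ in~$(y,x)$. Then there exists~$b\in(y,x)$ such that the vector~$v$ with entries $v_\ell=a_\ell/(a_\ell-b)$ satisfies
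$$
v'\mu=0
\qquad\text{and}\qquad
D:=\frac{d}{dt}\,p(a+tv)\Big|_{t=0}<0.
$$
\end{Lem}

{\sc Proof of Lemma~\ref{descent}}.
As a function of~$b$, the quantity~$v'\mu$ is continuous on~$(y,x)$ and has infinite limits of opposite signs at the endpoints. Take~$b$ where it vanishes. Replacing~$(a,b)$ with~$(-a,-b)$ changes neither~$v$ nor, by~(\ref{sym}), $D$. We may thus assume that~$b>0$.

Write~$S=a'V$. Passing from~$a$ to~$a+tv$ amounts to multiplying each~$V_\ell$ by $\sigma_\ell=1+t/(a_\ell-b)$. The density $f_\ell(r/\sigma_\ell)/\sigma_\ell$ of~$\sigma_\ell V_\ell$ has derivative $(r-\alpha_\ell)f_\ell(r)$ with respect to~$\sigma_\ell$ at~$\sigma_\ell=1$. As in any exponential family, we may differentiate under the integral sign, and we obtain
\begin{equation}
\label{score}
D=\sum_{\ell=1}^k\frac{\E\big[(V_\ell-\alpha_\ell)\,\I[S\geq 0]\big]}{a_\ell-b}.
\end{equation}
The function $g(s)=\min(e^{s/b},1)$ has derivative $\dot g(s)=b^{-1}e^{s/b}\,\I[s<0]$, so that $\I[s\geq 0]=g(s)-b\dot g(s)$. By~(\ref{ibp}), the $\ell$th term in~(\ref{score}) is therefore
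$$
\E\bigg[\frac{a_\ell V_\ell-b(V_\ell-\alpha_\ell)}{a_\ell-b}\,\dot g(S)\bigg]
=\E\big[(V_\ell-\alpha_\ell+\alpha_\ell v_\ell)\,\dot g(S)\big].
$$
Sum over~$\ell$, and use $\sum_\ell\alpha_\ell v_\ell=\alpha_0\,v'\mu=0$. Since~$S=RY$, where~$Y=a'X$ is independent of~$R$, this gives
$$
D=\E\big[(R-\alpha_0)\,\dot g(RY)\big]
=\E\big[(R-\alpha_0)\{\dot g(RY)-\dot g(\alpha_0Y)\}\big].
$$
On~$(0,\infty)$, the function $r\mapsto\dot g(rY)$ is zero if~$Y\geq 0$ and strictly decreasing if~$Y<0$. The latter event has positive probability, because~$Y$ has mean zero and is almost surely nonzero. Hence~$D<0$.
\cqfd

{\sc Proof of Theorem~\ref{ThDir}}.
For a non-empty $A\subset\{1,\ldots,k\}$, let~$w_A$ be the indicator vector of~$A$, rescaled so that~$w_A'\mu=1$. By Lemma~\ref{descent}, a minimizer of~$p$ on~$\mathcal{H}$ has all its positive entries equal and all its negative entries equal. Up to a positive factor, it is thus~$w_B-w_C$ for some disjoint non-empty sets~$B$ and~$C$. We claim that, for any two such sets,
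\begin{equation}
\label{mono}
p(w_A-w_C)<p(w_B-w_C)
\qquad\text{whenever }\emptyset\neq A\subsetneq B.
\end{equation}
In words, shrinking the positive set decreases~$p$; by~(\ref{sym}), so does enlarging the negative set. A minimizer must then have~$B=\{\ell\}$ for some~$\ell$, with~$C$ the complement of~$B$. For this choice, $p(w_B-w_C)=P[X_\ell\geq\mu_\ell]$, and the theorem follows.

To prove~(\ref{mono}), let $a(s)=sw_A+(1-s)w_B-w_C$ and fix~$s\in(0,1)$. The nonzero entries of~$a(s)$ take three values $x>y>0>z$, on~$A$, $B\setminus A$ and~$C$, respectively. Take~$b\in(y,x)$ and~$v$ from Lemma~\ref{descent}, and put $\lambda=1/(b-z)>0$. The vector $v+\lambda a(s)$ is orthogonal to~$\mu$, zero outside~$B$, constant on~$B\setminus A$, and constant and positive on~$A$. It therefore equals~$c(w_A-w_B)$ for some~$c>0$. For small~$t$, this yields
$$
a(s)+tv=(1-\lambda t)\,a\Big(s+\frac{ct}{1-\lambda t}\Big).
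$$
Since~$p$ ignores positive factors, $p(a(\cdot))$ has derivative~$D/c<0$ at~$s$. Being continuous on~$[0,1]$, it satisfies $p(a(1))<p(a(0))$, which is~(\ref{mono}).
\cqfd

Inequality~(\ref{mono}) says that the probability that a Beta variable exceeds its mean increases with its first parameter. \citet{Araetal2021} obtained this monotonicity from the convex transform order. Together with~(\ref{sym}), it shows that~$h_{k,F_\alpha}$ is strictly decreasing in~$k$ for every~$\alpha>0$.

Our last result records what the original argument does give for a general~$F\in\mathcal{F}$. The concavity idea is the one behind \citet{EatOls72}, but it is quicker to apply it directly.

\begin{Theor}
\label{ThSmall}
Let the~$V_\ell$'s have distribution function~$F\in\mathcal{F}$. If~$a\in\mathcal{H}$ has exactly one positive entry or exactly one negative entry, then $p(a)\geq h_{k,F}$. In particular, (\ref{claim}) holds for all~$F\in\mathcal{F}$ when~$k\leq 3$.
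\end{Theor}

{\sc Proof of Theorem~\ref{ThSmall}}.
In the first case, we may take $a=(1,-d_2,\ldots,-d_k)'$, with~$d$ a probability vector. Since~$F$ is concave on~$(0,\infty)$,
$$
p(a)=1-\E[F(d_2V_2+\ldots+d_kV_k)]
$$
is a convex and permutation-invariant function of~$d$. It thus lies between its value~$h_{k,F}$ at equal weights and its value~$1/2$ at $d=(1,0,\ldots,0)'$. In the second case, (\ref{sym}) then gives $p(a)=1-p(-a)\geq 1/2\geq h_{k,F}$. For~$k\leq 3$, these two cases cover~$\mathcal{H}$.
\cqfd

\section{Numerical illustration}
\label{SecNum}

All numbers in this section come from closed-form expressions. For~$k=3$, Theorem~\ref{ThDir} gives the maximal depths $1-3^{-1/2}\approx 0.423$ at~$\alpha=1/2$, $4/9\approx 0.444$ at~$\alpha=1$, and $83712/3^{11}\approx 0.473$ at~$\alpha=4$. \citet{PVB17} had examined the last case by simulation.

We now show that~(\ref{claim}) fails on~$\mathcal{F}$ for each fixed~$k\geq 8$. Let $V_\ell=U_\ell+\xi_\ell$, where $U_0,U_1,\ldots,U_k$ are uniform on~$(0,1)$, $\xi_1,\ldots,\xi_k$ are Bernoulli with mean~$\varepsilon<1/2$, and all are independent. The density of~$V_\ell$ is~$1-\varepsilon$ on~$(0,1)$ and~$\varepsilon$ on~$(1,2)$. Hence~$F\in\mathcal{F}$, and~(\ref{lower}) gives
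\begin{equation}
\label{heps}
h_{k,F}\geq 1-(1-\varepsilon)\Big(\frac12+\varepsilon\Big)\geq\frac12-\frac{\varepsilon}{2}.
\end{equation}
Put~$n=k-2$ and $a=(1,1,-2/n,\ldots,-2/n)'$. The variable $T=\sum_{\ell=1}^k a_\ell U_\ell$ is symmetric about zero. Conditioning on the~$\xi_\ell$'s shows that, as~$\varepsilon\to 0$,
\begin{align*}
p(a)
&=\frac12+\varepsilon\sum_{\ell=1}^k\Big(P[T\geq -a_\ell]-\frac12\Big)+O(\varepsilon^2)
\\
&\leq\frac12+\varepsilon\big(1-nP[0\leq T\leq 2/n]\big)+O(\varepsilon^2).
\end{align*}
Let $Z=U_0+U_3+\ldots+U_k$, a sum of~$n+1$ uniform variables, and let $\kappa_n=\E|2Z/n-1|$. The density~$\tau$ of~$U_1+U_2$ satisfies $\tau(x)\geq 1-|x-1|$ on~$\R$, so that
$$
nP[0\leq T\leq 2/n]=2\,\E[\tau(2Z/n)]\geq 2-2\kappa_n.
$$
Thus $p(a)\leq\frac12-(1-2\kappa_n)\varepsilon+O(\varepsilon^2)$. In view of~(\ref{heps}), formula~(\ref{claim}) fails for all small~$\varepsilon>0$ as soon as~$\kappa_n<1/4$. For~$n\geq 8$, this holds because
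$$
\kappa_n^2<\E\big[(2Z/n-1)^2\big]=\frac{n+4}{3n^2}\leq\frac1{16}.
$$
For~$n=6,7$, write $x_+=\max(x,0)$ and integrate the Irwin--Hall formula $P[Z\leq x]=\sum_j(-1)^j\binom{n+1}{j}(x-j)_+^{n+1}/(n+1)!$ to get
$$
n\kappa_n=1+4\,\E\Big[\Big(\frac n2-Z\Big)_+\Big]
=1+\frac{4}{(n+2)!}\sum_{j=0}^{n+1}(-1)^j\binom{n+1}{j}\Big(\frac n2-j\Big)_+^{n+2}.
$$
This gives $\kappa_6=1487/6048<0.246$ and $\kappa_7<0.221$, as required.

Formula~(\ref{claim}) is therefore valid throughout~$\mathcal{F}$ for~$k\leq 3$, and not for any~$k\geq 8$. We have not settled the dimensions~$4\leq k\leq 7$. It would also be interesting to find a natural condition on~$F$, met by all Gamma distributions, under which~(\ref{claim}) holds in every dimension.

\end{document}
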